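\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hspace*{\fill}$\dashv$\par\medskip}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cP}{{\mathcal P}}
\title{A short proof of the representation of finite extended contact algebras
in equivalence frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Balbiani and Ivanova proved that every finite extended contact algebra can be
represented by means of one equivalence relation, and by means of two in a way
that preserves internal connectedness. We derive both theorems directly from the
axioms, without topology, filters or ideals. For infinite algebras, we show that
such representations still exist but cannot always preserve internal
connectedness.
\end{abstract}

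\section{Introduction}

In the theories of space that go back to de Laguna~\cite{deLaguna} and
Whitehead~\cite{Whitehead}, regions come first and points have to be
constructed. The algebraic form of these theories is the contact algebra, a
Boolean algebra with a binary relation telling which regions touch. Contact
algebras can be represented both in topological spaces~\cite{DimovVakarelov,DW}
and in relational structures~\cite{DV}.

Contact cannot express that the interior of a region is connected.
Ivanova~\cite{Ivanova} proved this, and showed that a ternary relation of
covering can express it. She axiomatized covering by means of extended contact
algebras and represented these in topological spaces. Vakarelov's sequent
algebras~\cite{Vakarelov} generalize covering to any finite number of regions.
Dualities for the two kinds of algebras are given in~\cite{GMZ} and~\cite{CZ}.

Balbiani and Ivanova~\cite[Propositions~7 and~8]{BI} represented the finite
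extended contact algebras in frames with one or two equivalence relations,
preserving internal connectedness in the second case. Their proofs are the only
ones we know of. They start from Ivanova's theorem that a finite extended contact
algebra is isomorphic to the algebra of all regular closed subsets of a finite
space. They then build a frame from that space and verify the embedding by case
analysis. Internal connectedness takes a further lemma, resting on three claims.

We simplify this argument in two places. First, the topological representation
theorem is not needed. In its place we choose one maximal element in a finite
Boolean algebra (Lemma~\ref{lem:junction}), so there is no topology to define and
no algebra of regular closed sets to identify. Second, we compute the covering
relation of the frame with two relations on \emph{all} its subsets, not only on
those that represent regions (Lemma~\ref{lem:projection}). The embedding and the
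preservation of internal connectedness can both be read off from this one
formula. The only outside fact used for the two theorems is that a finite Boolean
algebra is isomorphic to a powerset.

Two ideas are borrowed. The frame made of pairs (atom, point) is that
of~\cite{BI}, with certain sets of atoms standing for the points. These sets are
a finite counterpart of the clans and abstract points
of~\cite{CZ,DimovVakarelov,Ivanova,Vakarelov}, and the way we find them is a
finite form of Lindenbaum's maximality argument. Hypergraphs and simplicial
complexes have been related to other generalizations of contact
in~\cite{CDGS,Lipparini}.

Section~\ref{sec:eca} contains the definitions and Lemma~\ref{lem:junction}. The
two theorems are proved in Sections~\ref{sec:one} and~\ref{sec:two}.
Section~\ref{sec:infinite}, which is not needed for them, takes up the question
of~\cite{BI} about infinite algebras. We do not discuss the separate result
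of~\cite{BI} on weak algebras and parametrized frames, which does not involve
equivalence relations.

\section{Extended contact algebras}\label{sec:eca}

This section fixes the terminology and describes covering in a finite algebra in
terms of sets of atoms.

\subsection{Covering}

We use the axioms of~\cite{BI}. An {\it extended contact algebra} is a
non-degenerate Boolean algebra $(\cR,0,\star,\cup)$, whose elements are the
{\it regions}, together with a ternary relation $\vdash$ of {\it covering} such
that, for all regions $a,b,d,e,f$:
\begin{description}
\item[$(ECA_1)$] $(a,b)\vdash f$ implies $(a\cup d,b\cup e)\vdash d\cup e\cup f$;
\item[$(ECA_2)$] $(a,b)\vdash d$, $(a,b)\vdash e$ and $(d,e)\vdash f$ together
imply $(a,b)\vdash f$;
\item[$(ECA_3)$] each of $a\leq f$ and $b\leq f$ implies $(a,b)\vdash f$;
\item[$(ECA_4)$] $(a,b)\vdash f$ implies $a\cap b\leq f$;
\item[$(ECA_5)$] $(a,b)\vdash f$ implies $(b,a)\vdash f$.
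\end{description}
The standard example is the algebra of regular closed subsets of a nonempty
topological space. There $a^\star$ is the closure of the complement of $a$, and
$(a,b)\vdash d$ means that every point common to $a$ and $b$ lies in $d$.

An {\it embedding} is an injective Boolean homomorphism $h$ such that
$(a,b)\vdash d$ iff $(h(a),h(b))\vdash h(d)$, for all regions $a,b,d$.

\subsection{Internal connectedness}

A {\it splitting} of a region $a$ is a pair $(b,d)$ of nonzero regions with
$a=b\cup d$ and $(b,d)\vdash a^\star$. As in~\cite{BI,Ivanova}, a region is
{\it internally connected} if it has no splitting. An embedding $h$
{\it preserves internal connectedness} if, for every region $a$, $a$ is
internally connected iff $h(a)$ is. Here the splittings of $h(a)$ range over the
whole target algebra, and need not lie in the image of $h$.

\subsection{Junctions}

Two sets {\it meet} if they have a common element. We say that a set $S$
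{\it respects} a triple of sets $(a,b,d)$ when the following holds:
\begin{itemize}
\item if $S$ meets both $a$ and $b$, then $S$ meets $d$.
\end{itemize}
Let $\cR$ be a finite extended contact algebra. We identify its Boolean part with
$\cP(V)$, where $V$ is its finite nonempty set of atoms. A {\it junction} is a
nonempty subset of $V$ that respects every triple $(a,b,d)$ with $(a,b)\vdash d$.
One may picture it as the set of atoms that contain a given point. By $(ECA_4)$,
every singleton is a junction.

\begin{lemma}\label{lem:junction}
In a finite extended contact algebra, $(a,b)\vdash d$ iff every junction respects
$(a,b,d)$.
\end{lemma}
\begin{proof}
The implication from left to right holds by definition. Suppose
$(a,b)\not\vdash d$. Choose $m\supseteq d$ maximal such that $(a,b)\not\vdash m$,
and put $S=V\setminus m$. Then $S$ does not meet $d$, while it meets $a$ and $b$
by $(ECA_3)$. It remains to see that $S$ is a junction.

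If it is not, there are $x,y\not\subseteq m$ and $z\subseteq m$ with
$(x,y)\vdash z$. Then
\[
(a,b)\vdash x\cup m,\qquad (a,b)\vdash y\cup m,\qquad (x\cup m,\,y\cup m)\vdash m,
\]
the first two by the maximality of $m$ and the third by $(ECA_1)$. Now $(ECA_2)$
gives $(a,b)\vdash m$, contrary to the choice of $m$.
\end{proof}

\section{Equivalence frames of type $1$}\label{sec:one}

Following~\cite{BI}, we call a nonempty set $W$ with an equivalence relation $R$
an {\it equivalence frame of type $1$}. Write $R(s)$ for the class of $s$. The
{\it algebra of the frame} is the Boolean algebra $\cP(W)$ with the relation
\begin{itemize}
\item $(A,B)\vdash_W D$ iff $A\cap B\subseteq D$ and $R(s)$ respects $(A,B,D)$
for every $s\in W$.
\end{itemize}
It is an extended contact algebra (see the Annex).

\begin{proposition}[Balbiani and Ivanova]\label{prop:one}
Every finite extended contact algebra embeds in the algebra of a finite
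equivalence frame of type $1$.
\end{proposition}
\begin{proof}
Identify the given algebra with $\cP(V)$ as above, and define:
\begin{itemize}
\item $W=\{(v,S):\ S\mbox{ is a junction and }v\in S\}$, a finite set;
\item $R((v,S),(u,T))$ iff $S=T$;
\item $\pi:W\to V$ by $\pi(v,S)=v$, and $h:\cP(V)\to\cP(W)$ by
$h(a)=\pi^{-1}(a)$.
\end{itemize}
Singletons are junctions, so $\pi$ is onto. Hence $W$ is nonempty and $h$ is an
injective Boolean homomorphism.

The class of $(v,S)$ is $S\times\{S\}$, and it meets $h(x)$ iff $S$ meets $x$.
Thus $(h(a),h(b))\vdash_W h(d)$ says that $a\cap b\subseteq d$ and that every
junction respects $(a,b,d)$. By Lemma~\ref{lem:junction} and $(ECA_4)$, this is
equivalent to $(a,b)\vdash d$.
\end{proof}

\section{Equivalence frames of type $2$}\label{sec:two}

Again following~\cite{BI}, we call a nonempty set $W$ with two equivalence
relations $R_1,R_2$ an {\it equivalence frame of type $2$}. Put
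$R_1(R_2(s))=\bigcup_{t\in R_2(s)}R_1(t)$. The {\it algebra of the frame} is
$\cP(W)$ with the relation
\begin{itemize}
\item $(A,B)\vdash_W D$ iff $A\cap B\subseteq D$ and $R_1(R_2(s))$ respects
$(A,B,D)$ for every $s\in W$.
\end{itemize}
This too is an extended contact algebra.

\begin{proposition}[Balbiani and Ivanova]\label{prop:two}
Every finite extended contact algebra embeds in the algebra of a finite
equivalence frame of type $2$, by an embedding that preserves internal
connectedness.
\end{proposition}
\begin{proof}
Keep $W$, $\pi$ and the injective Boolean homomorphism $h$ of the previous proof,
and define:
\begin{itemize}
\item $R_1((v,S),(u,T))$ iff $v=u$;
\item $R_2((v,S),(u,T))$ iff $S=T$.
\end{itemize}
Covering in this frame can be computed by projecting to $V$.

\begin{lemma}\label{lem:projection}
For all subsets $A,B,D$ of $W$,
\[
(A,B)\vdash_W D\quad\mbox{iff}\quad
A\cap B\subseteq D\ \mbox{ and }\ (\pi(A),\pi(B))\vdash\pi(D).
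\]
\end{lemma}
\begin{proof}
For $s=(v,S)$ we have $R_1(R_2(s))=\pi^{-1}(S)$, and this set meets a subset $E$
of $W$ iff $S$ meets $\pi(E)$. So $R_1(R_2(s))$ respects $(A,B,D)$ iff $S$
respects $(\pi(A),\pi(B),\pi(D))$. As $s$ ranges over $W$, $S$ ranges over all
junctions, and Lemma~\ref{lem:junction} applies.
\end{proof}

Since $\pi$ is onto, $\pi(h(x))=x$ for every region $x$. By
Lemma~\ref{lem:projection}, $(h(a),h(b))\vdash_W h(d)$ iff $a\cap b\subseteq d$
and $(a,b)\vdash d$. The inclusion is redundant by $(ECA_4)$, so $h$ is an
embedding.

Being an embedding, $h$ sends each splitting of $a$ to a splitting of $h(a)$.
Conversely, let $(B,D)$ be a splitting of $h(a)$. Then $\pi(B)$ and $\pi(D)$ are
nonempty and their union is $a$. Moreover $(B,D)\vdash_W h(a^\star)$, so
$(\pi(B),\pi(D))\vdash a^\star$ by Lemma~\ref{lem:projection}. Hence
$(\pi(B),\pi(D))$ is a splitting of $a$.
\end{proof}

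\section{Infinite extended contact algebras}\label{sec:infinite}

The concluding section of~\cite{BI} asks about extending the two theorems to all
extended contact algebras. The embeddings do extend, by a standard use of the
compactness theorem: a set of first-order sentences has a model whenever each of
its finite subsets has one.

\begin{proposition}\label{prop:infinite}
Every extended contact algebra embeds in the algebra of a possibly infinite
equivalence frame of type $1$, and also in that of one of type $2$.
\end{proposition}
\begin{proof}
Take a binary symbol $R$ and a unary symbol $P_a$ for each region $a$. The
definition of $(P_a,P_b)\vdash_W P_d$ in Section~\ref{sec:one} is a first-order
sentence $\varphi_{a,b,d}$. Let $\Sigma$ consist of the sentences saying that $R$
is an equivalence relation and, for all regions $a,b,d$, that:
\begin{itemize}
\item $P_0$ is empty, and $P_a$ is nonempty if $a\neq0$;
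\item $P_{a^\star}$ is the complement of $P_a$, and $P_{a\cup b}=P_a\cup P_b$;
\item $\varphi_{a,b,d}$ holds if $(a,b)\vdash d$, and fails otherwise.
\end{itemize}
A finite subset of $\Sigma$ mentions finitely many regions. They generate a
finite Boolean subalgebra, which is an extended contact algebra because the
axioms are universal. Proposition~\ref{prop:one} therefore gives a model of that
subset. By compactness $\Sigma$ has a model, that is, a frame $(W,R)$ of type $1$
with an embedding $a\mapsto P_a$. Taking equality for $R_1$ and $R$ for $R_2$
gives a frame of type $2$ with the same algebra.
\end{proof}

The preservation of internal connectedness does not extend.

\begin{proposition}\label{prop:line}
No embedding of the algebra of regular closed subsets of $\mathbb R$ in the
algebra of an equivalence frame of type $1$ or $2$ preserves internal
connectedness.
\end{proposition}
\begin{proof}
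By the last sentence of the previous proof, it suffices to consider an embedding
$h$ in the algebra of a frame $(W,R_1,R_2)$ of type $2$. The region $\mathbb R$
is internally connected, since a splitting would partition it into two nonempty
closed sets. We construct a splitting of $h(\mathbb R)=W$.

Put $a_r=(-\infty,r]$ and $A=\bigcup_{r<0}h(a_r)$. Then
$\emptyset\neq h(a_{-1})\subseteq A\subseteq h(a_0)\neq W$. Suppose that
$N=R_1(R_2(s))$ meets $A$, say in $h(a_r)$, and choose $q$ with $r<q<0$. The sets
$a_r$ and $a_q^\star=[q,\infty)$ are disjoint, so
$(h(a_r),W\setminus h(a_q))\vdash_W\emptyset$. It follows that
$N\subseteq h(a_q)\subseteq A$. Thus no set $R_1(R_2(s))$ meets both $A$ and
$W\setminus A$, and $(A,W\setminus A)$ is a splitting of $W$.
\end{proof}

\section{Conclusion}

Both representation theorems for finite extended contact algebras follow from the
fact that junctions determine covering. Finiteness can be dropped for the
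embeddings, but not for the preservation of internal connectedness. We leave open
which infinite algebras have an embedding of type $2$ that preserves it.

\section*{Annex}

For completeness, we check the observation of~\cite{BI} that the algebra of a
frame of either type satisfies the axioms. The inclusion $A\cap B\subseteq D$
says that all singletons respect $(A,B,D)$. So in both cases there is a family of
subsets of $W$, containing the singletons, such that $(A,B)\vdash_W D$ iff every
member $N$ of the family respects $(A,B,D)$.

Under the hypothesis of $(ECA_1)$, if $N$ meets $A\cup D$ and $B\cup E$ but not
$D\cup E$, then it meets $A$ and $B$, hence $F$. Under the hypotheses of
$(ECA_2)$, if $N$ meets $A$ and $B$, then it meets $D$ and $E$, hence $F$. Axiom
$(ECA_4)$ comes from the singletons, and $(ECA_3)$ and $(ECA_5)$ are immediate.

\begin{thebibliography}{99}
\bibitem{BI} P.~Balbiani and T.~Ivanova. Representation theorems for extended
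contact algebras based on equivalence relations. arXiv:1901.10367, 2019. Our
numbering and comparisons refer to this version. Journal version: Relational
representation theorems for extended contact algebras. {\it Studia Logica} 109,
2021.
\bibitem{CDGS} L.~Carai, I.~D\"untsch, R.~Gruszczy\'nski and A.~L.~Suarez.
Ultracontact algebras and stack systems. arXiv:2604.16874, 2026.
\bibitem{CZ} S.~A.~Celani and W.~Zuluaga. Duality theory for sequent algebras.
arXiv:2610.20956, 2026.
\bibitem{DimovVakarelov} G.~Dimov and D.~Vakarelov. Contact algebras and
region-based theory of space: a proximity approach~I. {\it Fundamenta
Informaticae} 74, 2006.
\bibitem{DV} I.~D\"untsch and D.~Vakarelov. Region-based theory of discrete
spaces: a proximity approach. {\it Annals of Mathematics and Artificial
Intelligence} 49, 2007.
\bibitem{DW} I.~D\"untsch and M.~Winter. A representation theorem for Boolean
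contact algebras. {\it Theoretical Computer Science} 347, 2005.
\bibitem{GMZ} R.~Gruszczy\'nski, P.~Mench\'on and W.~Zuluaga. Extended contact
algebras: algebraic analysis and duality theory. arXiv:2511.21396, 2025.
\bibitem{Ivanova} T.~Ivanova. Extended contact algebras and internal
connectedness. {\it Studia Logica} 108, 2020.
\bibitem{deLaguna} T.~de Laguna. Point, line, and surface, as sets of solids.
{\it The Journal of Philosophy} 19, 1922.
\bibitem{Lipparini} P.~Lipparini. Hypercontact semilattices. arXiv:2308.04874,
2023.
\bibitem{Vakarelov} D.~Vakarelov. A mereotopology based on sequent algebras.
{\it Journal of Applied Non-Classical Logics} 27, 2017.
\bibitem{Whitehead} A.~N.~Whitehead. {\it Process and Reality.} Macmillan, 1929.
\end{thebibliography}
\end{document}
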